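# Sharp Tradeoffs Between Energy, Degree and Horizon in System Level Synthesis for Chaotic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much control energy a system level synthesis controller must spend when its closed-loop map is a polynomial of degree $k$ in the last $T$ disturbances. We consider fully actuated systems with uniform bounded noise, where the state must stay in a compact convex trapping domain. We assume nondegeneracy and mixing conditions, a positive Lyapunov exponent, and a positive zero $D$ of the moment Lyapunov function. The least mean energy is then, up to constant factors,
$$T^{-(D+2)/D}+k^{-(2D+4)/(5D+6)}.$$
The same law holds when $k$ bounds the incremental $\ell_\infty$ gain. We verify the assumptions for examples in every dimension. For one scalar analytic plant with a standard quadratic cost, the optimality gap has order $T^{-5}+k^{-10/17}$.

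## 1. Introduction

System level synthesis (SLS) designs the map from disturbances to states and recovers the controller from that map. Conger, Vernon and Mazumdar (2022) apply it to fully actuated nonlinear systems. They minimize control energy alone and rely on a finite impulse response (FIR) to bound the state. For a polynomial plant, their closed-loop map is a polynomial in recent disturbances when the cancellation coefficients are constant. It is a Lipschitz function when a ReLU network supplies the coefficients.

They bound the optimized cost by the cost of cancelling every disturbance at once, which leaves open how much optimization can gain. We ask for the least energy attainable with a given horizon and a given degree or Lipschitz constant. We study chaotic plants, where the dynamics amplify small differences and the controller must pay to limit their effect.

### 1.1 Contributions

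Let $J(T,k)$ be the least mean energy of a polynomial closed-loop map with horizon $T$ and total degree at most $k$ that keeps the state in the domain. Here $k$ is the degree of the closed-loop map, not the order of a Taylor model. Under the conditions in the abstract (Assumptions 1 and 3), we prove
$$J(T,k)\asymp T^{-(D+2)/D}+k^{-(2D+4)/(5D+6)}. \tag{1}$$

Thus degree of order $T^{5/2+3/D}$ is necessary and sufficient to attain the optimal order of energy at horizon $T$. By comparison, composing a nonlinear polynomial plant $T$ times generally gives exponential degree. The exponent of $k$ in (1) lies between $2/5$ and $2/3$, even for analytic plants.

We prove the same law for Lipschitz maps. In that case the lower bound also covers infinite memory, so it constrains every time-invariant closed loop with finite incremental gain that stays in the domain.

**Organization:** Section 2 defines the plants and controllers. Section 3 estimates how long two weakly controlled trajectories take to meet. Section 4 constructs the controllers and proves the matching lower bounds. Section 5 gives examples, and Section 6 lists open cases.

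### 1.2 Related Work

Ho (2020) characterizes achievable nonlinear closed-loop maps, and Conger, Li, Mazumdar and Brunton (2022) construct polynomial FIR maps. For linear SLS, the FIR optimality gap decays exponentially in the horizon (Anderson et al., 2019; Dean et al., 2020). We know of no published matching bounds on energy in terms of degree or incremental gain for chaotic plants.

Section 3 adapts the martingale method of Baxendale and Stroock (1988), which Goverse, Homburg and Lamb (2025) developed for random circle maps. Those works study uncontrolled trajectories. We need estimates that allow critical points and are uniform over small adapted inputs.

Waiting for a close approach before acting is the idea of Ott, Grebogi and Yorke (1990). Longa, Curado and Oliveira (1996) study the merging of noisy chaotic trajectories under rounding. Our restart times modify the window minima of Schleimer, Wilkerson and Aiken (2003). The conversion of an adaptive query procedure into a polynomial is borrowed from query complexity (Nisan and Szegedy, 1994).

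## 2. Preliminaries

Consider
$$x_{t+1}=f(x_t)+u_t+w_t,\qquad f\in C^2(\mathbb R^n;\mathbb R^n),$$
where the $w_t$, $t\in\mathbb Z$, are independent and uniform on $\mathcal W=[-W,W]^n$. Fix a compact convex domain $X$ such that $Y=f(X)$ satisfies $Y+\mathcal W\subset X$. In terms of $y_t=f(x_t)$,
$$y_{t+1}=f(y_t+u_t+w_t). \tag{2}$$
A solution with $u\equiv0$ is *free*. Positive constants $c,C$ may change between lines. They never depend on $T$, $k$ or the controller.

Let $Z=Y\times\mathbb P^{n-1}$, and let $A=\nabla f(y+w)$ be the Jacobian. Write $P$ for the Markov operator of the chain $(y,[v])\mapsto(f(y+w),[Av])$ on $Z$.

**Assumption 1.**

(a) There are $r_0,\beta>0$ such that, for all distinct $y,y'$ within $r_0$ of $Y$ and all $r>0$,
$$\Pr\big(|f(y+w)-f(y'+w)|\le r|y-y'|\big)\le Cr^\beta .$$

(b) Some power of $P$ is compact on $C(Z)$. For every $\zeta\in Z$ and nonempty open $U\subset Z$, we have $P^t(\zeta,U)>0$ for all large $t$.

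(c) Any two free trajectories in $Y$ can be brought arbitrarily close by a common finite sequence of disturbances in $\mathcal W$.

Letting $y'\to y$ in (a) gives $\Pr(|Av|<r)\le Cr^\beta$ for unit $v$, so the chain is well defined. For $0\le p<\beta$, put
$$\mathcal L_ph(y,[v])=\mathbb E\big[|Av|^{-p}h(f(y+w),[Av])\big],\qquad |v|=1.$$
Let $e^{\Lambda(p)}$ be the spectral radius of $\mathcal L_p$. We call $\Lambda$ the moment Lyapunov function; positive $p$ corresponds to negative moments.

**Lemma 2.** Each $\mathcal L_p$ has a strictly positive Hölder eigenfunction $h_p$ with eigenvalue $e^{\Lambda(p)}$. The chain has a unique stationary law $\mu$, and $\Lambda$ is convex with $\Lambda(0)=0$. If the Lyapunov exponent $\lambda=\int\mathbb E\log|Av|\,d\mu$ is positive, then $\Lambda(p)<0$ for small $p>0$.

*Proof.* For $h\in C^\gamma(Z)$ with $0<\gamma\le1$, set $H(y,b)=|b|^{-p}h(y,[b])$. For bounded nonzero $b,b'$,
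$$|H(y,b)-H(y',b')|\le C\|h\|_{C^\gamma}(|y-y'|+|b-b'|)^\gamma\big(|b|^{-p-\gamma}+|b'|^{-p-\gamma}\big). \tag{3}$$
If $|b-b'|\le|b|/2$, this follows by comparing lengths and directions. Otherwise $|b|,|b'|\le3|b-b'|$, and we bound the two terms separately. By (3) and (a), $\mathcal L_p$ is bounded on $C^\gamma$ when $p+\gamma<\beta$. By density it also preserves $C(Z)$.

We use two published results.

- If $0\le S\le R$ are operators on a Banach lattice and $R$ is compact, then $S^3$ is compact (Aliprantis and Burkinshaw, 1980).
- Suppose a positive operator on $C(Z)$ has a compact power and all its powers are irreducible. Then its spectral radius is a positive, algebraically simple eigenvalue with strictly positive eigenfunction and eigenfunctional. The remaining spectrum lies in a smaller disc (Schaefer, 1974, Chapter V).

Truncating the weight $|Av|^{-p}$ at $N$ gives an operator dominated by $NP$. By (a), these operators converge in norm to $\mathcal L_p$. The first result therefore shows that a power of $\mathcal L_p$ is compact, and (b) lets us apply the second.

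Hence $e^{-t\Lambda(p)}\mathcal L_p^t1$ converges uniformly and exponentially fast to some $h_p>0$. For every $t$,
$$|h_p(\zeta)-h_p(\zeta')|\le Ce^{-ct}+C^t\operatorname{dist}(\zeta,\zeta')^\gamma .$$
Optimizing over $t$ gives Hölder continuity. The case $p=0$ gives $\mu$.

For the Jacobians $A_j$ along a free trajectory, put $S_t=\log|A_{t-1}\cdots A_0v|$. Then $\mathcal L_p^t1=\mathbb Ee^{-pS_t}$, so Hölder's inequality gives convexity. Also $\mathbb ES_t/t\to\lambda$ uniformly on $Z$. If $\lambda>0$, fix $t$ with $\mathbb ES_t\ge1$ on $Z$. Then $\mathcal L_p^t1\le1-p+Cp^2$ for small $p$. ∎

**Assumption 3.** We have $\lambda>0$, and $\Lambda(D)=0$ for some $D\in(0,\beta)$.

By convexity, $\Lambda<0$ on $(0,D)$ and $\Lambda>0$ on $(D,\beta)$. Both assumptions are in force in Sections 3 and 4.

### 2.1 Polynomial and Lipschitz SLS Controllers

A controller of horizon $T$ is a Borel map $\Phi:\mathcal W^T\to\mathbb R^n$ with $\Phi+\mathcal W\subset X$ everywhere. It acts by
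$$\Phi_t=\Phi(w_{t-1},\dots,w_{t-T}),\qquad u_t=\Phi_t-f(x_t),\qquad x_{t+1}=\Phi_t+w_t .$$
This describes all time-invariant FIR closed loops that stay in $X$ for every admissible disturbance sequence. We also allow $T=\infty$, meaning dependence on the whole past.

The energy is $J(\Phi)=\mathbb E|u_t|^2$. For finite $T$, let $J(T,k)$ be its infimum over polynomials of total degree at most $k$. For $T\le\infty$, let $J^{\rm Lip}(T,k)$ be its infimum over maps satisfying
$$|\Phi(w)-\Phi(w')|\le k\|w-w'\|_\infty .$$

## 3. Pairs of Trajectories Under Small Inputs

An *$\epsilon$-pair* consists of two solutions $y_t,y'_t\in Y$ of (2), for $t\ge0$, with common disturbances and inputs of norm at most $\epsilon$. States and inputs are adapted to a filtration $\mathcal F_t$ that contains the earlier disturbances, and $w_t$ is independent of $\mathcal F_t$. Put
$$d_t=y'_t-y_t,\qquad H_p(t)=|d_t|^{-p}h_p(y_t,[d_t])\asymp|d_t|^{-p}.$$

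**Lemma 4.** For $0<p<\beta$ and all small $\gamma>0$, if $d_t\ne0$ and $|u_t|,|u_t'|\le\epsilon\le\min(r_0,|d_t|/4)$, then
$$\big|\mathbb E[H_p(t+1)\mid\mathcal F_t]-e^{\Lambda(p)}H_p(t)\big|\le C|d_t|^{-p}\big(|d_t|+\epsilon/|d_t|\big)^\gamma .$$

*Proof.* Let $v=d_t/|d_t|$, $b=d_{t+1}/|d_t|$ and $A=\nabla f(y_t+w_t)$. Taylor's theorem gives
$$|b-Av|+|y_{t+1}-f(y_t+w_t)|\le C(|d_t|+\epsilon/|d_t|).$$
Since $|d_t+u'_t-u_t|\ge|d_t|/2$, Assumption 1(a) bounds the conditional means of $|b|^{-p-\gamma}$ and $|Av|^{-p-\gamma}$. Apply (3) and the eigenfunction equation. ∎

When $\Lambda(p)<0$, treating small and large $|d_t|$ separately gives $K,\kappa>0$ such that, for $\epsilon\le r_0$,
$$\mathbb E[H_p(t+1)\mid\mathcal F_t]\le e^{-\kappa}H_p(t)+C\qquad\text{if }|d_t|>K\epsilon. \tag{4}$$

### 3.1 Meeting Times

**Theorem 5.** Fix $K$ large enough. For all small $\epsilon>0$ and every $\epsilon$-pair with given initial points, the time $\tau=\min\{t:|d_t|\le K\epsilon\}$ satisfies
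$$\text{(i)}\ \ \Pr(\tau\le t)\le C\epsilon^D(|d_0|^{-D}+t),\qquad\quad\text{(ii)}\ \ \mathbb E\tau\le C\epsilon^{-D}.$$

Two well-separated trajectories therefore need time of order $\epsilon^{-D}$ to come within $K\epsilon$. Inputs of size $\epsilon$ change this time by at most a constant factor.

*Proof.* Write $\Delta V$ for the conditional expected increment of $V$. Choose $\gamma$ so that Lemma 4 holds at $p=D$, with $D-\gamma>0$ and $D+2\gamma<\beta$. Put $s=(\epsilon/|d|)^\gamma$.

Call $\{K\epsilon<|d|\le\rho_0\}$ the *strip*. For small $\rho_0\le1$ and large $K$, Lemma 4 gives the following bounds in the strip:
$$|\Delta H_D|\le C|d|^{-D}(|d|^\gamma+s),\qquad \Delta H_{D-\gamma}\le-c|d|^{-D+\gamma},$$
$$\Delta H_{D+\gamma}\ge c|d|^{-D-\gamma},\qquad \Delta H_{D+2\gamma}\le C|d|^{-D-2\gamma}.$$
Define
$$G=a_1(H_{D-\gamma}-\epsilon^\gamma H_{D+\gamma})+a_2\epsilon^{2\gamma}H_{D+2\gamma},\qquad V_\pm=H_D\pm G .$$
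In the strip,
$$\Delta G+|\Delta H_D|\le|d|^{-D}\big[(C-ca_1)(|d|^\gamma+s)+Ca_2s^2\big].$$
First choose $a_1$ with $ca_1-C\ge1$. Next use the arithmetic–geometric mean inequality to choose $a_2$ so that, for all $d\neq0$,
$$a_1\epsilon^\gamma H_{D+\gamma}\le\tfrac12H_D+\tfrac12a_2\epsilon^{2\gamma}H_{D+2\gamma}.$$
Finally, increase $K$ and decrease $\rho_0$ until, in the strip,
$$\Delta V_+\le-1,\qquad\Delta V_-\ge1,\qquad V_-\ge H_D/2 .$$
For all $d\ne0$, the choice of $a_2$ gives
$$V_+\ge H_D/2,\qquad V_-\le\tfrac32H_D-\tfrac12a_2\epsilon^{2\gamma}H_{D+2\gamma}\le C\epsilon^{-D}.$$

(i) We may assume $|d_0|>K\epsilon$, so that $V_+(0)\le C|d_0|^{-D}$. For $|d|>\rho_0$, Lemma 4 gives $\Delta V_+\le C$. Hence $\mathbb EV_+(t\wedge\tau)\le C(|d_0|^{-D}+t)$. Since $V_+(\tau)\ge c\epsilon^{-D}$, the claim follows.

(ii) Let $C_0>0$ bound $\frac32H_D$ on $\{|d|>\rho_0\}$. Choose $\rho_1<\rho_0$ so that $H_D/2\ge C_0+1$ when $|d|\le\rho_1$.

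By Assumption 1(c), continuity and compactness, every free pair comes within $\rho_1/2$ in a bounded time with probability at least $c$. Over that time an $\epsilon$-pair stays within $C\epsilon$ of the free pair with the same initial points. For small $\epsilon$, it therefore reaches $\{|d|\le\rho_1\}$ in bounded expected time.

A *trial* waits for this event and then for the further time $\sigma\ge0$ needed to be outside the strip. It succeeds if it ends with $|d|\le K\epsilon$. Let $q$ be its success probability, conditional on the history when the second wait begins. If that wait begins in the strip, optional stopping for $V_-$, which is bounded above, gives
$$C_0+1+\mathbb E\sigma\le C\epsilon^{-D}q+C_0 .$$
Otherwise $\sigma=0$ and $q=1$. In both cases $1+\mathbb E\sigma\le C\epsilon^{-D}q$.

The expected duration of each trial is thus at most $C\epsilon^{-D}$ times its success probability. Summing over the trials up to the first success proves (ii). ∎

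## 4. Optimizing the Controller

Write $e_T=T^{-1-2/D}$ and fix $y_*\in Y$.

**Theorem 6.** For every $T\ge1$, there is a polynomial controller of horizon $T$, degree at most $CT^{5/2+3/D}$ and energy at most $Ce_T$. The same holds with Lipschitz constant in place of degree.

The controller follows a simulated free trajectory driven by rounded disturbances. From time to time it starts a new simulation, and it switches to the new one when the two are close. We first choose the switching and restart times, and then smooth the resulting map.

For bounded $T$ the constant controller $y_*$ suffices, so let $T$ be large. Divide $[-W,W]$ into equal cells of length $\delta\asymp\sqrt{e_T}$, and call their endpoints the *grid*. Let $\hat w_t$ round each coordinate of $w_t$ to the center of its cell. A *simulation* is a solution in $Y$ of $z_{t+1}=f(z_t+\hat w_t)$.

**Lemma 7.** For each integer $1\le g\le T$, there is a stopping rule $\sigma\le g-1$ such that any two simulations with given initial points satisfy $\mathbb E|z_\sigma-z'_\sigma|^2\le Cg^{-2/D}$.

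*Proof.* Put $y_0=z_0$, $y_{t+1}=f(z_t+w_t)$ and $u_t=z_t-y_t$, and do the same for $z'$. This is a $C\delta$-pair. By Theorem 5(ii) with $\epsilon=r/(K+2)$, the simulations come within $r$ in expected time at most $C_*r^{-D}$, for all small $r\ge C\delta$. Enlarging $C_*$ covers all larger $r$, since $Y$ is bounded.

Let $\ell=\lfloor\log_2g\rfloor$ and $\vartheta=2^{-1-2/D}$. Use consecutive phases $j=1,\dots,\ell$ of lengths $2^{\ell-j}$. During phase $j$, stop if the distance is at most $r_j$, where
$$C_*r_j^{-D}=\vartheta2^{\ell-j}.$$
These radii are allowed because $r_j\ge cT^{-1/D}\gg\delta$. If every phase fails, stop at time $2^\ell-1$.

By Markov's inequality, each phase fails with conditional probability at most $\vartheta$. Therefore
$$\mathbb E|z_\sigma-z'_\sigma|^2\le\sum_{j=1}^\ell\vartheta^{j-1}r_j^2+C\vartheta^\ell\le C2^{-2\ell/D}.\qquad∎$$

A time-invariant controller has no clock, so it must read its restart times from old disturbances.

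**Lemma 8.** Fix an integer $q>2/D$ and let $L=\lfloor T/(4q+18)\rfloor$. There is a time-invariant rule selecting restart times with the following properties.

1. Consecutive restarts are between $1$ and $L$ apart.
2. The restarts in $[t-2L,t+L]$ are determined by the $\hat w_s$ with $t-T\le s\le t-3L$.
3. For $h\ge1$, the probability $\nu(h)$ that $0$ is a restart followed by a gap of at most $h$ satisfies $\nu(h)\le Ch^qL^{-q-1}$.

*Proof.* Let $R=(q+5)L$. Give time $t$ the label $(\hat w_{t-R},\hat w_{t-3R})$, and order labels lexicographically. Within any interval shorter than $2R$, the labels are independent and uniform on $M\ge c\delta^{-2}\ge cT$ values.

Call a time *low* if it carries the leftmost minimal label in some window of $L$ consecutive times. Consecutive low times $s_i$ are between $1$ and $L$ apart. Define the restarts by
$$t_i=\lfloor(s_i+\dots+s_{i+q-1})/q\rfloor .$$
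The gap $t_{i+1}-t_i$ is the floor or ceiling of $(s_{i+q}-s_i)/q$, which proves property 1. Whether $t$ is a restart depends only on labels within $(q+1)L$ of $t$, which gives property 2.

A gap of at most $h$ forces $s_{i+q}-s_i\le2qh$. Since $|t_i-s_i|\le qL$, comparing expected counts over long intervals gives
$$\nu(h)\le\Pr\big(0\text{ is low, and }(0,2qh]\text{ contains at least }q\text{ low times}\big).$$

Suppose $2qh\le L/4$. Represent the ranks of the relevant labels as $\lceil MU_t\rceil$, with $U_t$ independent and uniform on $[0,1]$. Consider the two blocks of $\lfloor L/4\rfloor$ times adjacent to $[0,2qh]$. Let $U_*$ be the larger of the two block minima of $U$.

Every window meeting $[0,2qh]$ contains one of these blocks. So each low time in that interval has $U_t\le U_*+1/M$, and
$$\nu(h)\le\binom{2qh}{q}\,\mathbb E(U_*+1/M)^{q+1}\le Ch^qL^{-q-1}.$$
Gaps longer than $\lfloor L/(8q)\rfloor$ occur at rate at most $C/L$. This extends the bound to all $h$. ∎

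*Proof of Theorem 6.*

**A piecewise constant controller.** At each restart $t_i$, start a simulation $z^i$ from $y_*$. Apply Lemma 7 to $z^{i-1}$ and $z^i$ from time $t_i$, with $g=t_{i+1}-t_i$. For $t_i\le t<t_{i+1}$, put
$$F_t=\begin{cases}z_t^{i-1},&t<t_i+\sigma,\\ z^i_t,&t\ge t_i+\sigma.\end{cases}$$
By Lemma 8, $F_t$ is a fixed $Y$-valued function $F$ of $\hat w_{t-1},\dots,\hat w_{t-T}$.

Its input is $u_t=j_t+O(\delta)$, where $j_t=F_t-f(F_{t-1}+\hat w_{t-1})$ vanishes except at switches. The restarts that affect $j_0$ are independent of the disturbances $w_{-2L},\dots,w_{-1}$ that drive the two simulations. Condition on those restarts, and sum over the position of $0$ within its gap. Stationarity and Lemmas 7 and 8 give
$$\mathbb E|j_0|^2\le C\sum_{g\le L}g^{-2/D}\Pr(0\text{ is a restart with next gap }g)\le C\sum_{1\le2^i\le2L}2^{-2i/D}\nu(2^i)\le Ce_T .$$
Thus $J(F)\le Ce_T$.

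Since $X$ is convex, every map $\Phi$ with values in $\operatorname{conv}Y$ is admissible. Since $f$ is Lipschitz on $X$, it now suffices to find such a $\Phi$ with $\mathbb E|\Phi-F|^2\le Ce_T$. Put
$$N=\lceil T/(\delta e_T)\rceil\asymp T^{5/2+3/D}.$$

**A Lipschitz controller.** Let $\eta$ be the least distance to the grid among the $nT$ scalar arguments. Define
$$\Phi=y_*+\min(1,N\eta)(F-y_*).$$
This map is continuous and is $CN$-Lipschitz on each product of cells, hence on the whole cube. It differs from $F$ with probability at most $CT/(N\delta)\le Ce_T$.

**A polynomial controller.** Smoothing every argument to precision $1/N$ would cost degree $TN$. We avoid the factor $T$ by using that precision only where it is needed.

Fix an integer $m\ge D+2$. Let $\mathcal K_M$ be the Jackson probability density on $[-\pi,\pi]$, proportional to $(\sin(M\phi/2)/\sin(\phi/2))^{2m}$. It is an even trigonometric polynomial of degree at most $mM$, and $\mathcal K_M(\phi)\le CM(1+M|\phi|)^{-2m}$. For $\phi$ with this density,
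$$\Pr(|\phi|>r)\le C(Mr)^{1-2m},\qquad\mathbb E|\phi|\le C/M .$$

A *reading* of $\omega=W\cos\theta$ at precision $M$ returns $W\cos(\theta+\phi)$, using a fresh $\phi$. Its error is at most $W|\phi|$. Write the outcome as $W\cos\psi$ with $\psi\in[0,\pi]$. The density of $\psi$ is $\mathcal K_M(\psi-\theta)+\mathcal K_M(\psi+\theta)$. This is even in $\theta$, so it is a polynomial in $\omega$ of degree at most $mM$.

Put $M_0=\lceil N/T\rceil$ and $\eta_0=\delta T^{-1-1/D}$. Consider the following procedure.

1. Read all $nT$ arguments at precision $M_0$, and flag the readings within $\eta_0$ of the grid.
2. Read the flagged arguments again at precision $N$, stopping after at most $m$ of them.
3. Evaluate $F$ on the cells of the final readings.

Let $\Phi(w)$ be the expected output given $w$. It is deterministic and takes values in $\operatorname{conv}Y$. For each sequence of outcomes, the joint density is a product of $nT$ coarse factors and at most $m$ fine factors. Integrating over outcomes shows that $\Phi$ is a polynomial of degree at most $m(nTM_0+mN)\le CN$.

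For the error analysis, draw a fine reading of every argument in advance. The output equals $F(w)$ unless one of three events occurs.

- Some coarse error exceeds $\eta_0$. Since $M_0\eta_0\ge T^{1/D}$, this has probability at most $CT^{1-(2m-1)/D}$.
- More than $m$ true arguments lie within $2\eta_0$ of the grid. This has probability at most $(CT\eta_0/\delta)^m\le CT^{-m/D}$.
- Some fine reading lands in the wrong cell. This has probability at most $CT/(N\delta)$.

Each bound is $O(e_T)$. Jensen's inequality gives $\mathbb E|\Phi-F|^2\le Ce_T$. ∎

### 4.1 Tradeoffs

**Theorem 9.** Every controller of finite horizon $T$ has $J(\Phi)\ge cT^{-(D+2)/D}$. If a controller is a polynomial of degree at most $k$, or is $k$-Lipschitz with any horizon $T\le\infty$, where $k\ge1$, then
$$J(\Phi)\ge ck^{-(2D+4)/(5D+6)}.$$

The second exponent combines three effects. A controller with energy $J$ cannot suppress a perturbation much larger than $J^{1/2}$. Such a perturbation stays visible for about $J^{-D/(D+2)}$ steps. Interpolating continuously between the resulting trajectories requires large inputs, which are affordable only with probability $O(J)$. The proof turns these statements into
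$$k\ge c\,J^{-1/2}\cdot J^{-D/(D+2)}\cdot J^{-1}.$$

**Corollary 10.** Under Assumptions 1 and 3, formula (1) holds for all $T,k\ge1$. It also holds for $J^{\rm Lip}(T,k)$, including $T=\infty$.

The upper bound follows from Theorem 6 with horizon $\min(T,\lfloor ck^{2D/(5D+6)}\rfloor)$, or from a constant controller if that number is zero. The lower bound is Theorem 9.

*Proof of Theorem 9.* Let $J>0$ be any upper bound on $J(\Phi)$. We may assume that $J$ is small. Fix $p=D/2$, with $K$ and $\kappa$ such that both (4) and Theorem 5 hold. Fix a small $\rho>0$; the two conditions imposed on it below depend only on the plant.

Let $\theta$ be the first coordinate of $w_{-1}$. Write $y_t(\theta)$ for the closed-loop value of $y_t$ when all other disturbance coordinates are held fixed.

**Step 1: a perturbation persists.** We choose constants $C_1,C_2,c_3$, in that order, and set
$$\delta=C_2\sqrt J,\qquad T_*=\lfloor c_3J^{-D/(D+2)}\rfloor .$$
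We claim that, for $\theta$ uniform on $I=[-W/4,W/4]$,
$$\Pr\big(|y_t(\theta+\delta)-y_t(\theta)|\ge\rho\big)\ge\tfrac12\qquad(T_*/2\le t\le T_*). \tag{5}$$

Each of the two disturbance sequences has density at most $4$ with respect to the stationary law. Hence their inputs have second moments at most $4J$. Put
$$\epsilon=C_1\sqrt{JT_*},\qquad\epsilon_t=\min\big(C_1\sqrt J\,e^{\kappa t/(2p)},\,\epsilon\big).$$
Note that $\epsilon$ tends to zero as a power of $J$.

Consider the event that $|u_{-1}|>r_0/2$, or that one of the two inputs exceeds $\epsilon_t$ at some $t\in[0,T_*]$. By Chebyshev's inequality, its probability is at most $CJ+C/C_1^2$. This is at most $1/10$ for large $C_1$ and small $J$.

Modify the pair by switching off both inputs permanently, starting at the first $t\ge0$ when a threshold is exceeded. The result is an $\epsilon$-pair, and it agrees with the original pair up to $T_*$ outside the event above. Let $d_t$ be its difference, and let $\tau=\min\{t\ge0:|d_t|\le K\epsilon_t\}$.

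Condition on any past before time $-1$ for which $|u_{-1}|\le r_0/2$. Assumption 1(a) gives $\mathbb EH_p(0)\le C\delta^{-p}$. Iterating (4) up to $\tau$ and applying Markov's inequality yields
$$\Pr(|d_t|\le r,\ \tau\ge t)\le Cr^p(e^{-\kappa t}\delta^{-p}+1). \tag{6}$$

Let $t_0=\lceil(p/\kappa)\log(1/\delta)\rceil$, which is less than $T_*/2$ for small $J$. Summing (6) with $r=K\epsilon_t$ gives
$$\Pr(\tau\le t_0)\le C(C_1/C_2)^p+C(t_0+1)\epsilon^p\le\tfrac1{10}$$
for large $C_2$ and small $J$. For every $t\ge t_0$, (6) also gives
$$\Pr(|d_t|\le\rho,\ \tau\ge t)\le C\rho^p\le\tfrac1{10}, \tag{7}$$
provided $\rho$ is small. Finally, Theorem 5(i), applied from time $t_0$, gives
$$\Pr(|d_{t_0}|>\rho,\ t_0<\tau\le T_*)\le C\epsilon^D(\rho^{-D}+T_*)\le\tfrac1{10}$$
for small $c_3$ and $J$, because $\epsilon^DT_*\le C_1^Dc_3^{1+D/2}$.

Using (7) at both $t_0$ and $t$, we have five exceptional events, each of probability at most $1/10$. This proves (5).

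For a controller of horizon $T$, the value $y_t$ does not depend on $w_{-1}$ when $t>T$. Hence $T_*\le T$, which is the first assertion of the theorem.

**Step 2: counting oscillations.** Now let $\Phi$ be polynomial or Lipschitz as in the statement. Writing $w_s^{(1)}$ for a first coordinate, we have almost surely
$$\sum_{s<0}\Big|\frac{\partial y_0}{\partial w_s^{(1)}}\Big|\,\mathbf 1\{|w_s^{(1)}|\le W/2\}\le Ck. \tag{8}$$

Since $y_0=f(\Phi_{-1}+w_{-1})$, it is enough to prove this for each component of $\Phi$. A $k$-Lipschitz function for the sup norm has gradient of $\ell_1$ norm at most $k$ almost everywhere. For infinite memory, apply this to each finite set of coordinates.

For a polynomial, write its arguments as $W\cos\phi_i$ and replace each $\phi_i$ by $\phi_i\pm\psi$. This gives a trigonometric polynomial in $\psi$ of degree at most $k$. It is bounded by $C$ because $X$ is bounded. By Bernstein's inequality, its derivative is at most $k$ times its supremum. Choosing the signs so that all terms of the derivative at $\psi=0$ are nonnegative proves (8).

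Let $\mathcal N_t$ be the largest number of subintervals $[a,b]\subset[-W/2,W/2]$, with disjoint interiors, such that $|y_t(a)-y_t(b)|\ge\rho$. We have $\rho\,\mathcal N_t\le\int_{-W/2}^{W/2}|\partial_\theta y_t|\,d\theta$. Stationarity and (8) therefore show that $\sum_{t\ge0}\mathbb E\mathcal N_t$ is finite.

Apply (5) to consecutive intervals of length $\delta$ with left endpoints in $I$, and average over their common offset. This gives $\mathbb E\mathcal N_t\ge W/(4\delta)$ for $T_*/2\le t\le T_*$. Hence
$$\sum_{t\ge0}\mathbb E\mathcal N_t\ge cT_*/\delta. \tag{9}$$

**Step 3: oscillations multiply unless the input is large.** By (4), a free pair with $|d_0|\ge\rho/2$ satisfies
$$\Pr(|d_m|<5\rho)\le C(e^{-\kappa m}+\rho^p)\le\tfrac12$$
for small $\rho$ and a large fixed $m$. Choose $\epsilon_*>0$ so that $m$ inputs of norm at most $\epsilon_*$ move a trajectory by at most $\rho/2$ from the free one. Call $\theta$ *bad at time $t$* if
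$$\max_{0\le j<m}|u_{t+j}(\theta)|>\epsilon_* .$$

Condition on all disturbance coordinates before time $t$ except $\theta$. This fixes the curve $y_t(\cdot)$. Choose a family of $\mathcal N_t$ intervals as above, and let $[a,b]$ be one of them. For $0<l<\rho$, let $\theta(l)$ be the first point of $[a,b]$ with $|y_t(\theta(l))-y_t(a)|=l$.

For $l<\rho/2$, the images of $\theta(l)$ and $\theta(l+\rho/2)$ are at least $\rho/2$ apart. With probability at least $1/2$, their free continuations are at least $5\rho$ apart at time $t+m$. If neither parameter is bad, their controlled continuations are then at least $4\rho$ apart. In that case, continuity of $y_{t+m}(\cdot)$ gives four subintervals of $[a,b]$ that count toward $\mathcal N_{t+m}$.

Averaging over $l\in(0,\rho/2)$ shows that the expected contribution of $[a,b]$ is at least
$$2-\frac8\rho\,\mathbb E\operatorname{Leb}\{l\in(0,\rho):\theta(l)\text{ is bad}\}\ \ge\ 2-\frac8\rho\,\mathbb E\int_a^b|\partial_\theta y_t|\,\mathbf 1_{\rm bad}\,d\theta .$$
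The last step uses $\operatorname{Leb}\,g(S)\le\int_S|g'|$ for the Lipschitz function $g(\theta)=|y_t(\theta)-y_t(a)|$. Summing over the family and removing the conditioning gives
$$\mathbb E\mathcal N_{t+m}\ge2\,\mathbb E\mathcal N_t-\frac8\rho\,\mathbb E\int_{-W/2}^{W/2}|\partial_\theta y_t|\,\mathbf 1_{\rm bad}\,d\theta .$$

Sum this over $t\ge0$, using that $\sum_t\mathbb E\mathcal N_t$ is finite. In each integral term, use stationarity to shift time $t$ to $0$. All terms then contain the same event $B=\{\max_{0\le j<m}|u_j|>\epsilon_*\}$. By (8) and Chebyshev's inequality,
$$\sum_{t\ge0}\mathbb E\mathcal N_t\le Ck\Pr(B)\le CkJ .$$
Together with (9), this gives
$$k\ge cJ^{-3/2-D/(D+2)}=cJ^{-(5D+6)/(2D+4)}.\qquad∎$$

**Remark 11.** Power-law lower bounds need only Assumption 1(a,b) and $\lambda>0$. Take any $p\in(0,\beta)$ with $\Lambda(p)<0$. Using (4) and $H_p$ in place of $V_+$ proves Theorem 5(i) with $p$ in place of $D$. The proof of Theorem 9 then applies with the same replacement.

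## 5. Examples

### 5.1 Sine Networks

Let $W=\pi$, $X=[-2\pi,2\pi]^n$ and $f(x)=B\sin x$, where the sine acts on each coordinate. Suppose that $B$ is invertible, has no zero entry, and has absolute row sums less than $\pi$. Then $Y=B[-1,1]^n$. We check Assumption 1.

For $d=y'-y$,
$$\sin(y'_i+w_i)-\sin(y_i+w_i)=2\sin(d_i/2)\cos\big(w_i+(y_i+y'_i)/2\big).$$
Near $Y$, the numbers $|d_i|$ stay uniformly below $2\pi$. Taking the largest coordinate of $d$ gives (a) with $\beta=1$. Choosing $w$ to make every cosine zero gives (c).

For (b), the phases $\theta_t=y_t+w_t\bmod2\pi$ are independent and uniform. The chain evolves by
$$y_{t+1}=B\sin\theta_t,\qquad v_{t+1}=B\operatorname{diag}(\cos\theta_t)v_t .$$
Almost surely $v_1$ has no zero coordinate. Given such a $v_1$, the vector $v_2$ has a density that is positive near the origin and depends continuously in $L^1$ on $v_1$. The state $(y_3,[v_3])$ is a function of $[v_2]$ and the independent phase $\theta_2$. Its law therefore has full support in $Z$ and is continuous in total variation as a function of the initial state. By Arzelà–Ascoli, $P^3$ is compact, and (b) follows.

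Assumption 3 can be met in every dimension. For $B$ near $3I$, Hadamard's inequality gives $\lambda\ge n^{-1}\log|\det B|-\log2>0$. Since $|Av|^{-p}$ is unbounded, Jensen's inequality is strict in the eigenfunction equation. Integrating its logarithm against $\mu$ gives $\Lambda(1/2)>-\lambda/2$.

Replacing $B$ by $sB$ adds $\log s$ to $\lambda$ and $-p\log s$ to $\Lambda(p)$. For $s$ slightly above $e^{-\lambda}$, the new Lyapunov exponent and the new value of $\Lambda(1/2)$ are both positive. So there is a zero $D\in(0,1/2)$.

### 5.2 A Quadratic Cost with Explicit Exponents

For $n=1$ and $f(x)=a\sin x$,
$$\lambda=\log(a/2),\qquad e^{\Lambda(p)}=a^{-p}\,\frac{\Gamma((1-p)/2)}{\sqrt\pi\,\Gamma(1-p/2)} .$$
The second expression diverges as $p\uparrow1$. Corollary 10 therefore applies for every $2<a<\pi$.

This also determines the optimality gap for a cost that penalizes the state. Consider
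$$x_{t+1}=2a\sin x_t+u_t+w_t$$
with stage cost $x_t^2+u_t^2$ and the same noise and domain. Put $\Phi_t=2a\sin x_t+u_t$. Under any causal controller, $x_t\bmod2\pi$ is uniform after the first step. Completing the square gives
$$\mathbb E[x_{t+1}^2+u_t^2]=\frac{\pi^2}3+a^2+2\,\mathbb E(\Phi_t-a\sin x_t)^2 .$$
The optimal feedback is $u_t=-a\sin x_t$. The excess cost of an SLS controller is exactly twice its energy for the plant $a\sin x$.

At $a=\Gamma(1/4)^2/(\pi\,\Gamma(3/4)^2)\approx2.786$, we have $D=1/2$. Among polynomial controllers of horizon $T$ and degree $k$ that keep the state in $X$, the least excess cost is therefore
$$\Theta\big(T^{-5}+k^{-10/17}\big).$$
Both the plant and its optimal state feedback are entire functions. The slow rate comes from representing the closed loop as a function of the disturbances.

## 6. Conclusion and Outlook

For chaotic plants satisfying Assumptions 1 and 3, we determined up to constants how the least control energy depends on the horizon and on the degree or incremental gain. The single number $D$ fixes both exponents.

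Several cases remain open. When $\lambda>0$ but $\Lambda$ has no zero in $(0,\beta)$, we have only the lower bounds of Remark 11. We have not treated $\lambda\le0$ or underactuated plants. Our polynomial controllers may have very many monomials, and we do not know whether training a network of moderate size attains the optimal rate.
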